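# The Complexity of Stochastic Acceleration under Matrix Strong Growth with Changing Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishkin, Pilanci and Schmidt proposed measuring the strong growth constant $\rho$ in the norms of a changing sequence of preconditioners $D_k$. If these have condition number $\chi$, their bound can lose a factor $\sqrt\chi$. We determine how much of this loss is necessary. The objective is smooth and strongly convex with Euclidean condition number $\kappa$, the gradient oracle is unbiased, and $D_k$ may change once every $\tau$ calls. For $\kappa\ge12$, $\rho\ge2$, relative accuracy $\epsilon\le10^{-4}$ and unrestricted dimension, the minimax complexity of randomized methods is $\Theta(P\rho\sqrt\kappa\log(1/\epsilon))$ for an explicit price $P$. The price is $\sqrt\chi$ when $\tau\le\rho$, and $\sqrt{\chi\rho/\tau}$ when $\rho\le\tau\le\rho\min\{\sqrt\kappa,\chi^{1/3}\}$. For longer periods it follows successively steeper power laws until it saturates. The constants are absolute in the first two regimes. In general they depend only on an integer $m\ge1$ with $\min\{\tau/\rho,\chi\}\le\kappa^{m/2}$.

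## 1 Introduction

When a model fits all of its training data, gradient noise vanishes at the solution. The strong growth condition quantifies this by bounding the second moment of the stochastic gradient by $\rho\|\nabla f\|^2$ [1, 2]. Under this condition, stochastic accelerated gradient descent (AGD) needs $O(\rho\sqrt\kappa\log(1/\epsilon))$ gradients [3].

The constant $\rho$ depends on the norm. Mishkin et al. [4, Eq. (18)] therefore introduce *matrix strong growth*, which measures the noise of call $k$ in the norm of $D_k^{-1}$. Both the matrix and the sampling distribution may change with $k$. Their Corollary 9 pays for this freedom by measuring smoothness in the norm of $D_k$. When $\chi^{-1}I\preceq D_k\preceq I$, this can multiply the smoothness constant by $\chi$ and the iteration count by $\sqrt\chi$. As they note, their analysis also needs an exact gradient at every step.

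We ask whether a fully stochastic method can exploit the noise bound without paying $\sqrt\chi$. The answer depends on how long each matrix lasts. If it may change every $\rho$ calls, no method avoids the factor, even on quadratics with a diagonal schedule known in advance. If it lasts longer, a nested proximal method does better, and we prove a matching lower bound. For example, when $\chi\le\kappa^{3/2}$, the complexity under the assumptions of Section 2 is

$$
\Theta\Big(\rho\sqrt\kappa\,\log(1/\epsilon)\cdot\max\Big\{\chi^{1/3},\ \sqrt{\chi\min\{1,\rho/\tau\}}\Big\}\Big),
$$

where $\tau$ is the number of calls between changes. Theorem 7 covers larger $\chi$. Proofs are in the appendices.

### 1.1 Additional Related Work

The closest upper bounds are those of [3, 4] and the later Euclidean analyses [5, 6]. Scott et al. [7] and Vary et al. [8] study how a preconditioner trades curvature against noise in SGD. We know of no published minimax result for matrix strong growth with changing matrices.

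Our lower bound uses Nesterov's chain [9], random hidden directions [10], and the randomly revealed coordinates of Arjevani et al. [11]. For $\chi=1$ it is a standard thinning argument (see also [12]), and we do not claim that case as new. Auxiliary chains along a main chain also appear in min-max lower bounds [13]. Our addition is a tree of side chains with rotating weights, whose unsolved residuals supply the variance needed to hide the next coordinate.

The upper bound combines inexact accelerated proximal steps [14, 15] with decreasing [16] and accumulating [17, 18] regularization. Kelner et al. [19] use nested acceleration for objectives with several scales of curvature. Here the scales come from the noise.

## 2 Assumptions

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex in the Euclidean norm, with minimizer $w^*$ and $\kappa=L/\mu$. Write $\|x\|_D^2=x^\top Dx$. Call $k$ to the oracle at $w$ returns $g_k(w,z_k)$, where the $z_k$ are independent. For all $w$ and $k$ we require

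$$
\mathbb E\,g_k(w,z_k)=\nabla f(w),\qquad 
\mathbb E\|g_k(w,z_k)\|_{D_k^{-1}}^2\le\rho\|\nabla f(w)\|_{D_k^{-1}}^2. \tag{1}
$$

The matrices are deterministic and satisfy $\chi^{-1}I\preceq D_k\preceq I$. The schedule has *refresh period* $\tau\in\mathbb N\cup\{\infty\}$ if $D_k$ depends only on $\lfloor k/\tau\rfloor$.

The schedule is part of the problem: it specifies the norms in which the noise is promised to be small. As in [4], the calls need not be identically distributed. If they are, one can take $\tau=\infty$. We do not assume that the oracle comes from smooth or convex sample losses.

**Definition 1.** The complexity $N^*=N^*(\kappa,\rho,\chi,\tau,\epsilon)$ is the least $N$ for which some randomized method, using at most $N$ calls, returns $\hat w$ with
$$\mathbb Ef(\hat w)-f(w^*)\le\epsilon\,[f(w_0)-f(w^*)]$$
on every such problem in every dimension. The method knows all parameters and sees $D_k$ before call $k$.

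Throughout, $\kappa\ge12$, $\rho\ge2$, $\chi\ge1$ and $0<\epsilon\le10^{-4}$. Our rates use the function

$$
\Psi(t)=\prod_{j\ge0}\max\{1,\ t\kappa^{-j/2}\},\qquad t\ge1 .
$$

Thus $\Psi(t)=t$ for $t\le\sqrt\kappa$, and $\Psi(t)=t\,\Psi(t/\sqrt\kappa)$ otherwise. At most $m$ factors exceed one when $t\le\kappa^{m/2}$, so

$$
\Psi(t)\le(t/t')^m\,\Psi(t')\qquad\text{for }1\le t'\le t\le\kappa^{m/2}. \tag{2}
$$

## 3 Complexity under Changing Preconditioners

### 3.1 Lower Bound

The hard function is a chain whose coordinates must be discovered in order. Each link carries side problems of $K$ colours. The schedule gives large weight to one colour at a time and changes colour every $\ell\approx\rho t$ calls.

Any force on the next coordinate of the chain also creates a gradient in the unsolved side problems. Their large weight lets the oracle hide that coordinate. Most side problems take more than $\ell$ calls to solve, so a new colour arrives before they are finished. Each link therefore costs about $K\ell$ calls.

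**Proposition 2.** Let $n_0=\lfloor\sqrt\kappa\ln(1/\epsilon)/28\rfloor$, which is at least one. For each integer $m\ge1$ there is a constant $C_0>1$ with the following property. Let $1\le t\le\kappa^{m/2}$, let $K\ge1$ and $\ell\in[\rho t/2,\rho t]$ be integers, and suppose
$$\chi\ge C_0K^2t^2\Psi(t).$$
Then there is a diagonal schedule with refresh period $\ell$, constant if $K=1$, for which every method needs more than $n_0K\ell/8$ calls on some quadratic. This holds even if the schedule is known in advance. For $D_k\equiv I$, more than $n_0\rho/8$ calls are needed.

### 3.2 Upper Bound

We begin with a baseline that allows $D_k$ to change at every call. It follows from the argument of [3].

**Lemma 3.** Let $\alpha=1/(\rho\sqrt{\chi\kappa})$ and $v_0=w_0$. The iteration
$$
y_k=\frac{w_k+\alpha v_k}{1+\alpha},\qquad w_{k+1}=y_k-\frac{D_k^{-1}g}{\rho\chi L},\qquad v_{k+1}=(1-\alpha)v_k+\alpha y_k-\frac\alpha\mu g,
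$$
with $g=g_k(y_k,z_k)$, satisfies $\mathbb Ef(w_k)-f(w^*)\le2(1-\alpha)^k[f(w_0)-f(w^*)]$.

To improve on this, consider a stretch of calls with a common matrix $D$, and write $\|\cdot\|_*=\|\cdot\|_{D^{-1}}$. Let $U_a$ be the span of the eigenvectors of $D^{-1}$ with eigenvalue greater than $a$.

A *subproblem at level* $a\ge0$ is the minimization of $\varphi=f+R$ over an affine set $x_0+U$. Here $R$ is a known quadratic with Hessian $LaD$, and $U=U_c$ for some $c\le a$. We write $\nabla\varphi$ for the gradient projected onto $U$, $\hat x$ for the minimizer, and
$$G=\|\nabla f(\hat x)\|_*^2 .$$
The original problem has level $0$ and $G=0$. Other subproblems lose interpolation, but their noise remains controlled.

**Lemma 4.** For every $x\in x_0+U$, both $\|\nabla f(x)-\nabla f(\hat x)\|_*$ and $La\|x-\hat x\|_D$ are at most $\|\nabla\varphi(x)\|_*$.

Our accelerated step is proximal in the heavily weighted directions and explicit in the others. Its parameters are $s,b\ge1$, a positive level $a'\ge a$, and a tolerance $\theta$. Set
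$$S=\mu I+LaD,\qquad Q=\min\{s^2S,\ La'D\},\qquad\alpha=\frac1{2s},$$
where the minimum is taken on each eigenspace of $D$. Let $\Pi'$ be the projector onto $U_{a'}$. The step is

$$
\begin{aligned}
y&=(w+\alpha v)/(1+\alpha),\\
x&\approx\arg\min\{\varphi(u)+\tfrac{La'}2\|u-y\|_D^2:\ u\in y+U_{a'}\},\\
g&=\text{the mini-batch estimate of }\nabla\varphi(x)\text{ from }\lceil\rho b/\theta\rceil\text{ new calls},\\
w^+&=x-\tfrac12Q^{-1}(I-\Pi')g,\\
v^+&=(1-\alpha)v+\alpha x-\alpha S^{-1}g .
\end{aligned}\tag{3}
$$

The second line is a subproblem at level $a+a'$, started at $y$. For a subproblem at level $a>0$ started at $x_0$, we use two accuracy criteria:

$$
\mathbb E\varphi(x)-\varphi(\hat x)\le\theta\,[\varphi(x_0)-\varphi(\hat x)+G/(La)], \tag{4}
$$
$$
\mathbb E\|\nabla\varphi(x)\|_*^2\le\theta\,[(La)^2\|x_0-\hat x\|_D^2+G]. \tag{5}
$$

**Lemma 5.** Suppose that $\theta\le1/100$, that $s^2S\succeq(La'/b)D$, and that either $s^2\ge\kappa$ or $b=1$. Suppose the inner subproblem of (3) is solved to accuracy (5). Then $V=\varphi(w)-\varphi(\hat x)+\frac12\|v-\hat x\|_S^2$ satisfies
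$$\mathbb EV^+\le(1-\alpha)V+3\theta G/(La').$$

Applying this step recursively solves the subproblems themselves.

**Proposition 6.** Let $1\le t\le\kappa^{m/2}$ and $\theta\in(0,1)$. At any level $a\ge\chi/(t\Psi(t))$, each of (4) and (5) can be achieved with at most $p_m(1/\theta)\,\rho t$ calls, where the polynomial $p_m$ depends only on $m$.

At level $0$ the potential $V$ does not involve $D$. The matrix can therefore change between outer steps, provided each step fits within one refresh period. Using the largest useful budget $t$ that fits gives a rate matching Proposition 2.

**Theorem 7.** Let $\kappa\ge12$, $\rho\ge2$, $\chi\ge1$ and $0<\epsilon\le10^{-4}$. Let $t_\chi\ge1$ solve $t^2\Psi(t)=\chi$, and set
$$t_*=\min\{\max\{1,\tau/\rho\},\ t_\chi\},\qquad P=\sqrt{\chi/\Psi(t_*)} .$$
If $m\ge1$ is an integer with $t_*\le\kappa^{m/2}$, then
$$c_m\,P\rho\sqrt\kappa\,\ln(1/\epsilon)\ \le\ N^*\ \le\ C_m\,P\rho\sqrt\kappa\,\ln(1/\epsilon),$$
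where $c_m,C_m>0$ depend only on $m$.

### 3.3 Specializations

Evaluating $\Psi$ gives the following rates.

**Corollary 8.** Under the assumptions of Theorem 7, the following hold with absolute constants.

1. If $\tau\le\rho$, then $N^*=\Theta(\rho\sqrt{\chi\kappa}\,\log(1/\epsilon))$.
2. If $\rho\le\tau\le\rho\min\{\sqrt\kappa,\chi^{1/3}\}$, then $N^*=\Theta(\rho^{3/2}\sqrt{\chi\kappa/\tau}\,\log(1/\epsilon))$.
3. If $\chi\le\kappa^{3/2}$ and $\tau\ge\rho\chi^{1/3}$, then $N^*=\Theta(\rho\chi^{1/3}\sqrt\kappa\,\log(1/\epsilon))$.

More generally, if $\kappa^{(j-1)/2}\le\tau/\rho\le\min\{\kappa^{j/2},t_\chi\}$ for an integer $j\ge1$, then
$$P=\sqrt\chi\;\kappa^{j(j-1)/8}\,(\rho/\tau)^{j/2}.$$
Each additional level of nesting steepens the decay in $\tau$. Once $\tau\ge\rho t_\chi$, a changing matrix has the same price as a fixed one, namely $P=t_\chi$.

## 4 Comparison to Existing Rates

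The table omits constants and the factor $\log(1/\epsilon)$. Its last row assumes $\chi\le\kappa^{3/2}$.

| Result | Exact gradients | Refresh period | Complexity |
|---|---|---|---|
| [4, Corollary 9] | one per step | any | $\sqrt{\rho\chi\kappa}$ |
| [3], applied in the norm of $D$ | none | $\infty$ | $\rho\sqrt{\chi\kappa}$ |
| Theorem 7, upper and lower bound | none | $\tau\le\rho$ | $\rho\sqrt{\chi\kappa}$ |
| Theorem 7, upper and lower bound | none | $\tau\ge\rho$ | $\rho\sqrt\kappa\max\{\chi^{1/3},\sqrt{\chi\rho/\tau}\}$ |

A fully stochastic version of [4, Corollary 9] that allows arbitrary schedules must keep the factor $\sqrt\chi$ and replace $\sqrt\rho$ by $\rho$. For slowly changing schedules, the factor $\sqrt\chi$ can be reduced. This reduction does not follow from choosing a better norm in the bound of [3].

**Example 9.** On $\mathbb R^2$, let
$$f(w)=\tfrac12\sum_{i=1}^2\big(L\max\{w_i,0\}^2+\mu\min\{w_i,0\}^2\big),\qquad D=\mathrm{diag}(1,1/\chi).$$
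With independent random signs $\xi,\xi'$ and $\sigma^2=(\rho-1)/2$, let
$$g=(1+\sigma\xi)\nabla f(w)+\sigma\xi'\|\nabla f(w)\|_{D^{-1}}e_1 .$$
Then (1) holds. For every $E\succ0$, the growth, smoothness and strong convexity constants in the norm of $E$ satisfy $\rho_E\sqrt{L_E/\mu_E}\ge(\rho-1)\sqrt{\chi\kappa}$.

## 5 Conclusion

Under matrix strong growth, the cost of an ill-conditioned noise norm depends on how many batches of $\rho$ samples fit within a refresh period. Theorem 7 determines this cost up to constants whenever $\tau/\rho$ or $\chi$ is bounded by a fixed power of $\kappa$.

Three questions remain. We have not optimized the dependence on $m$. Our hard oracle does not come from smooth convex sample losses, and such structure may permit faster rates. Finally, the upper bound extends to gradual drift, $e^{-1/\tau}D_k\preceq D_{k+1}\preceq e^{1/\tau}D_k$, because (1) then holds with constant $e^2\rho$ for the first matrix of each block of $\tau$ calls. We have not proved a matching lower bound for that model.

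## Appendix A. Lower Bound: Proofs

We prove Proposition 2. The constant $C_0$ will be nondecreasing in $m$, so we may assume that $m\ge1$ is minimal with $t\le\kappa^{m/2}$. For $1\le j\le m$, set
$$t_j=t\kappa^{-(j-1)/2}\ge1,\qquad s_j=\min\{t_j,\sqrt\kappa\},\qquad n_j=\lceil20s_j\rceil .$$
Then $t_j=s_j\cdots s_m$ and $\Psi(t)=t_1\cdots t_m$.

Define $q$ by $(1+q)/(1-q)=\sqrt{\kappa/3}$. Since $\kappa\ge12$, we have $\ln(1/q)\le7/\sqrt\kappa$. Let $N=\lfloor n_0K\ell/8\rfloor$, and choose an integer $W$ with $(N+1)e^{-W/8}\le1/8$.

### A.1 The quadratic

Coordinates are indexed by nodes, which are arranged in ordered chains.

- The *top chain* has nodes $1,\dots,2n_0$. Each except the last owns $KW$ chains of depth $1$, with $W$ of each colour $1,\dots,K$.
- A chain of depth $j$ has $n_j+1$ nodes. If $j<m$, each except the last owns one chain of depth $j+1$.

A *gadget* is a depth-1 chain together with its descendants. *Cell* $i$ consists of top node $i$ and its gadgets.

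Let $d_j-1$ be the number of nodes in a depth-$j$ chain and its descendants. Then $d_j=n_jd_{j+1}+2$ with $d_{m+1}=1$, so
$$20t_j\le d_j-1,\qquad d_j\le23^mt_j .$$

Write $v^+$ for the successor of $v$ in its chain, with $x_{v^+}=0$ if there is none. If the chains owned by $v$ contain $M_v>0$ nodes in total, set $\gamma_v=1/(4\sqrt{M_v})$. Define
$$(Bx)_v=x_v-qx_{v^+},\qquad (Ax)_v=(Bx)_v-\sum_{C\text{ owned by }v}\gamma_v\,x_{\mathrm{first}(C)},$$
$$F(x)=\tfrac12\|Ax\|^2-x_1 .$$

Along a chain $(c_1,\dots,c_p)$ we have $x_{c_1}=\sum_lq^{l-1}(Bx)_{c_l}$. Each chain has at most one owner, so Cauchy–Schwarz gives $\|(A-B)x\|\le\frac14\|Bx\|$. Also $(1-q)\|x\|\le\|Bx\|\le(1+q)\|x\|$. Hence $H=A^\top A$ has spectrum in $[\mu,L]$, where $\mu=\frac9{16}(1-q)^2$ and $L=\kappa\mu$. Other values of $\mu$ follow by scaling.

Put $\sigma=Ax$. Along a chain $C=(c_1,\dots,c_p)$ owned by $v$,
$$
\partial_{c_1}F=\sigma_{c_1}-\gamma_v\sigma_v,\qquad\partial_{c_l}F=\sigma_{c_l}-q\sigma_{c_{l-1}}\quad(l\ge2). \tag{6}
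$$
The same formulas hold on the top chain with $1$ in place of $\gamma_v\sigma_v$. We draw two consequences.

*Unfinished chains have a large gradient.* Suppose $C$ has depth $j$ and $x_{c_p}=0$. Then $\sigma_{c_p}=0$, and (6) telescopes to
$$\sum_lq^{p-l}\partial_{c_l}F=-q^{p-1}\gamma_v\sigma_v .$$
Since $p\le22s_j\le22\sqrt\kappa$, the factor $q^{p-1}$ is bounded below by an absolute constant. If $v$ owns $k_v$ chains, Cauchy–Schwarz gives
$$
\|\nabla_CF(x)\|^2\ge\frac{c\,\sigma_v^2}{k_vs_j^2} \tag{7}
$$
for an absolute constant $c\in(0,1)$.

*Accurate points reach far along the top chain.* At the minimizer $x^*$, (6) shows that $Ax^*$ is entrywise positive and equals $q^{i-1}$ at top node $i$. Since $I-A$ is nonnegative and nilpotent, $x^*$ is entrywise positive too.

Let $\Sigma=\sum_{i\le2n_0}q^{2(i-1)}$. From $x_1\le\sqrt\Sigma\|Bx\|\le\frac43\sqrt\Sigma\|Ax\|$, we get $\Delta:=F(0)-F(x^*)\le\Sigma$. If $x$ is supported on the first $n_0$ cells, then
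$$
F(x)-F(x^*)=\tfrac12\|Ax-Ax^*\|^2\ge\tfrac12\sum_{i=n_0+1}^{2n_0}q^{2(i-1)}\ge\tfrac14q^{2n_0}\Sigma\ge\tfrac14\sqrt\epsilon\,\Delta. \tag{8}
$$

### A.2 The schedule and the oracle

Call $k$ belongs to *phase* $\lfloor k/\ell\rfloor$. Its *active colour* is $1+(\lfloor k/\ell\rfloor\bmod K)$. Let $C_1=8(4+m23^m)/c$, and set
$$\omega_1=C_1K^2s_1^2t_1,\qquad\omega_j=C_1s_j^2t_j\,\omega_{j-1}\quad(2\le j\le m).$$
The diagonal matrix $\Omega_k$ gives weight $\omega_j$ to depth-$j$ nodes in gadgets of the active colour, and weight $1$ to all other nodes. With $C_0=C_1^m$, its largest entry is $C_0K^2t^2\Psi(t)\le\chi$.

At each call, independently draw $\beta\sim\mathrm{Bernoulli}(\pi)$, where $\pi=1/(K\ell)$, and $W$ copies $J_1,\dots,J_W$ of
$$J=\beta_1+\sum_{j=2}^m\beta_jd_j .$$
Here the $\beta_j$ are independent Bernoulli variables, with mean $4/(\rho+3)$ for $j=1$ and $1/(\rho md_j)$ for $j\ge2$. Thus $\mathbb EJ\le5/\rho$.

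Number each gadget in depth-first order: a node, then its descendants, then its successor. The last node of a gadget is then the last node of its depth-1 chain.

For $x\ne0$, let $i$ be the last cell meeting the support of $x$. By (6), $\nabla F(x)$ is supported on cells $1,\dots,i$ and top node $i+1$. Call $x$ *shielded* if $i<2n_0$ and $x$ vanishes at the last node of at least half of the active gadgets of cell $i$.

The oracle $\Gamma_k(x)$ returns $\nabla F(x)$, with two changes when $x$ is shielded.

1. In active gadget $e\in\{1,\dots,W\}$ of cell $i$, let $l_e$ be the last position where $x$ is nonzero, or $0$ if there is none. Multiply each nonzero gradient entry at a position $l>l_e$ by $\mathbf 1\{J_e\ge l-l_e\}/\Pr(J_e\ge l-l_e)$.
2. Multiply the gradient entries at the *exits* by $\beta/\pi$. The exits are top node $i+1$ and the first nodes of those inactive gadgets of cell $i$ on which $x$ vanishes identically.

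The denominators are positive, as shown below, so the oracle is unbiased. We claim that
$$
\mathbb E\|\Gamma_k(x)-\nabla F(x)\|_{\Omega_k}^2\le\tfrac{\rho-1}2\,Y,\qquad Y:=\|\nabla F(x)\|_{\Omega_k}^2. \tag{9}
$$
The left side is a sum over coordinates, which fall into three groups.

*Positions $l_e+1$.* Each is kept with probability at least $4/(\rho+3)$. Together they contribute at most $(\rho-1)Y/4$.

*Positions $l>l_e+1$.* By (6), a nonzero entry occurs only at a node $u^+$ whose predecessor $u$ has position at most $l_e$. The entry equals $-q\sigma_u$. Such a node $u$ owns a chain $C$ of some depth $j\ge2$. The last node of $C$ has position $l-1>l_e$, so (7) applies to $C$. Moreover $l-l_e\le d_j$, so the entry is kept with probability at least $1/(\rho md_j)$. It contributes at most
$$\rho md_j\,\omega_{j-1}\sigma_u^2\le\frac{\rho m23^m}{cC_1}\,\omega_j\|\nabla_CF\|^2 .$$
Different entries give different chains $C$. Their total is therefore at most $\rho m23^mY/(cC_1)$.

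*Exits.* These have weight $1$ and total squared gradient at most $(q^2+KW\gamma_i^2)\sigma_i^2\le2\sigma_i^2$. Summing (7) over at least $W/2$ unfinished active gadgets gives $Y\ge c\,\omega_1\sigma_i^2/(2Ks_1^2)$. Since $1/\pi\le K\rho t$, the exits contribute at most $4\rho Y/(cC_1)$.

The last two groups total at most $\rho Y/8\le(\rho-1)Y/4$, which proves (9).

### A.3 The rate of discovery

Let $I_k$ be $1+\lfloor k/(K\ell)\rfloor$ plus the number of calls before $k$ with $\beta=1$. Let $R_{k,e}$ be the sum of $J_e$ over the calls before $k$ in the same phase as $k$. Define $\mathcal K_k$ to contain:

- all cells before $I_k$, and top node $I_k$;
- the gadgets of cell $I_k$ whose colour is smaller than the active colour;
- the first $R_{k,e}$ nodes of active gadget $e$ of cell $I_k$, for each $e$.

These sets increase with $k$ and depend only on the oracle's random draws.

Let $\mathcal E$ be the event that $I_N\le n_0$ and that, for every $k\le N$, fewer than $W/2$ of the counters $R_{k,e}$ reach $d_1-1$. Since $\mathbb E(I_N-1)\le2N/(K\ell)\le n_0/4$, the first condition fails with probability at most $1/4$. Each counter has mean at most $5\ell/\rho\le5t$, so it reaches $d_1-1\ge20t$ with probability at most $1/4$. The counters are independent across $e$. By Hoeffding's inequality, the second condition fails with probability at most $(N+1)e^{-W/8}$. Hence $\Pr(\mathcal E)\ge5/8$.

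On $\mathcal E$, for every $k<N$,
$$
\operatorname{supp}x\subseteq\mathcal K_k\quad\Longrightarrow\quad\operatorname{supp}\Gamma_k(x)\subseteq\mathcal K_{k+1}. \tag{10}
$$
If $x$ vanishes on cell $I_k$, even the exact gradient is supported on $\mathcal K_k$. Otherwise $x$ is shielded. If $\beta=1$, then $\mathcal K_{k+1}$ contains all of cell $I_k$ and the next top node. If $\beta=0$, the exits are hidden and active gadget $e$ advances by at most $J_e$ positions. Any inactive gadget on which $x$ is nonzero already lies in $\mathcal K_k$.

### A.4 Arbitrary randomized methods

Let $n$ be the number of nodes. Replace each coordinate $v$ by a block $\mathbb R^{d'}$, and draw an independent uniform unit vector $u_v$ in that block. Let $\mathsf U$ be the matrix with columns $u_v$. With $x=\mathsf U^\top w$, define
$$f(w)=F(x)+\tfrac\mu2\|w-\mathsf Ux\|^2,\qquad D_k^{-1}=\Omega_k\otimes I_{d'},\qquad w_0=0 .$$
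The schedule does not depend on $\mathsf U$. The Hessian of $f$ has spectrum in $[\mu,L]$, the minimizer is $w^*=\mathsf Ux^*$, and the initial gap is $\Delta$. Orthogonality within each block gives $\|\nabla F(x)\|_{\Omega_k}\le\|\nabla f(w)\|_{D_k^{-1}}$.

For a small $\eta>0$, obtain $\bar x$ from $x$ by zeroing every entry with $|x_v|\le\eta\|w\|$. Below, $O(\cdot)$ hides constants independent of $w,k,\eta,d'$ and $\mathsf U$. We claim that
$$
\|x-\bar x\|=O(\eta)\,\|w-w^*\|. \tag{11}
$$
If $\bar x\neq x$, then some $v$ satisfies $x_v^*\le\|w-w^*\|+\eta\|w\|$. With $\Theta=\|x^*\|/\min_vx_v^*$, it follows that
$$\|w\|\le\|w-w^*\|+\|x^*\|\le(1+\Theta)\|w-w^*\|+\Theta\eta\|w\| .$$
For $\Theta\eta\le1/2$, this and $\|x-\bar x\|\le\eta\sqrt n\|w\|$ give (11).

Using an independent $\xi\sim\mathrm{Bernoulli}(\eta)$ at each call, the oracle for $f$ returns
$$g_k=\mu(w-\mathsf U\bar x)+\mathsf U\,\Gamma_k(\bar x)+\frac\xi\eta\,\mathsf U(H-\mu I)(x-\bar x).$$
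Its mean is $\mu(w-\mathsf Ux)+\mathsf U\nabla F(x)=\nabla f(w)$. By (9), its variance in the norm of $D_k^{-1}$ is at most
$$\frac{\rho-1}2\|\nabla F(\bar x)\|_{\Omega_k}^2+\frac{\chi L^2}\eta\|x-\bar x\|^2\le\Big(\frac{\rho-1}2+O(\eta)\Big)\|\nabla f(w)\|_{D_k^{-1}}^2 .$$
The inequality uses (11) and $\mu\|w-w^*\|\le\|\nabla f(w)\|$. So (1) holds for small $\eta$.

Fix a method with queries $y_0,\dots,y_{N-1}$ and output $y_N$. Consider a modified run in which $\xi=0$ and, at call $k$, the entries of $\bar x$ outside $\mathcal K_k$ are also zeroed. Condition on the method's seed and on draws of $\beta$ and $J$ lying in $\mathcal E$. By (10) and induction, the modified $y_k$ depends only on $(u_v)_{v\in\mathcal K_k}$. For $v\notin\mathcal K_k$, Chebyshev's inequality therefore gives
$$\Pr\big(|\langle u_v,y_k\rangle|>\eta\|y_k\|\big)\le\frac1{d'\eta^2}.$$
If none of these events occurs and every $\xi$ is zero, the true and modified runs coincide. The failure probability is at most $N\eta+(N+1)n/(d'\eta^2)$. This is below $1/8$ if we take $\eta$ small and then $d'$ large.

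Thus, with probability at least $1/2$, the vector $\bar x$ of the true output is supported on the first $n_0$ cells. By (11) and the triangle inequality in $\|\cdot\|_H$,
$$F(\bar x)-F(x^*)\le(1+O(\eta))\,[f(y_N)-f(w^*)].$$
For small $\eta$, (8) now gives
$$\mathbb E[f(y_N)-f(w^*)]\ge\sqrt\epsilon\,\Delta/16>\epsilon\Delta .$$
This holds on average over $\mathsf U$, hence for some fixed $\mathsf U$.

For the last statement of the proposition, keep only the top chain and take $\Omega_k=I$. Treat the node after the support of a nonzero $x$ as the only exit, with $\pi=2/(\rho+1)$. Then (9) holds. Let $I_k$ be one plus the number of earlier calls with $\beta=1$, and let $\mathcal K_k=\{1,\dots,I_k\}$. Then (10) holds, and $\mathbb E(I_N-1)\le n_0/4$ for $N=\lfloor n_0\rho/8\rfloor$. The rest of the argument is unchanged. ∎

## Appendix B. Upper Bound: Proofs

We first record the usual acceleration inequality. Let $\alpha\in(0,1]$ and $y=(w+\alpha v)/(1+\alpha)$. Let $x$ be any point of the affine set, let $g$ be an unbiased estimate of $h=\nabla\varphi(x)$, and define $v^+$ as in (3). Convexity of the squared norm gives
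$$\mathbb E\tfrac12\|v^+-\hat x\|_S^2\le\tfrac{1-\alpha}2\|v-\hat x\|_S^2+\tfrac\alpha2\|x-\hat x\|_S^2-\alpha\langle h,x-\hat x\rangle-\alpha(1-\alpha)\langle h,v-x\rangle+\tfrac{\alpha^2}2\mathbb E\|g\|_{S^{-1}}^2 .$$
By strong convexity, the second and third terms sum to at most $\alpha[\varphi(\hat x)-\varphi(x)]$. In the fourth, use $\alpha(v-x)=(1+\alpha)(y-x)+x-w$ and $\langle h,w-x\rangle\le\varphi(w)-\varphi(x)$. This yields
$$
\varphi(x)-\varphi(\hat x)+\mathbb E\tfrac12\|v^+-\hat x\|_S^2\le(1-\alpha)V-(1-\alpha^2)\langle h,y-x\rangle+\tfrac{\alpha^2}2\mathbb E\|g\|_{S^{-1}}^2. \tag{12}
$$

**Proof of Lemma 3.** Apply (12) with $\varphi=f$, $S=\mu I$ and $x=y_k$. Since $I\preceq D_k^{-1}$, its last term is at most $\|h\|_{D_k^{-1}}^2/(2\rho\chi L)$. Smoothness, (1) and $\|D_k^{-1}g\|^2\le\chi\|g\|_{D_k^{-1}}^2$ give
$$\mathbb Ef(w_{k+1})\le f(y_k)-\|h\|_{D_k^{-1}}^2/(2\rho\chi L).$$
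Hence $\mathbb EV^+\le(1-\alpha)V$. Strong convexity gives $V_0\le2[f(w_0)-f(w^*)]$. ∎

**Proof of Lemma 4.** Let $\Pi$ project onto $U$, and put $\delta=x-\hat x$ and $e=\nabla f(x)-\nabla f(\hat x)$. Then $h=\nabla\varphi(x)=\Pi e+LaD\delta$. Cocoercivity of $\nabla f$ gives
$$\langle h,\delta\rangle\ge\|e\|^2/L+La\|\delta\|_D^2 ,$$
and the second claim follows by Cauchy–Schwarz. Since $D^{-1}\preceq aI$ on $U^\perp$,
$$
\begin{aligned}
\|e\|_*^2&\le a\|e\|^2+\|h-LaD\delta\|_*^2\\
&=\|h\|_*^2-2La\langle h,\delta\rangle+La\big(\|e\|^2/L+La\|\delta\|_D^2\big)\le\|h\|_*^2 .
\end{aligned}
$$
This is the first claim. ∎

**Proof of Lemma 5.** The hypotheses give
$$Q\preceq s^2S,\qquad(La'/b)D\preceq Q\preceq La'D .$$
They also give $Q=La'D$ on $U_{a'}$ and $2Q\succeq LI+LaD$ on $U_{a'}^\perp$. To see this, note that $a'D\preceq I$ on $U_{a'}$ and $a'D\succeq I$ on its complement. If $s^2\ge\kappa$, then $s^2S\succeq LI+LaD$. If $b=1$, then $Q=La'D$ everywhere.

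Let $h=\nabla\varphi(x)$, and let $r=\Pi'h+Q(x-y)$ be the gradient of the inner subproblem at $x$. Put
$$Z=\|h\|_{Q^{-1}}^2+\|x-y\|_Q^2,\qquad\nu=\mathbb E\big[\|g-h\|_{Q^{-1}}^2\,\big|\,x\big],\qquad\bar G=\frac G{La'} .$$
Expanding $\|r\|_{Q^{-1}}^2$ gives
$$2\langle h,y-x\rangle=\|\Pi'h\|_{Q^{-1}}^2+\|x-y\|_Q^2-\|r\|_{Q^{-1}}^2 .$$
Smoothness along $U_{a'}^\perp$ gives
$$\mathbb E[\varphi(w^+)\mid x]\le\varphi(x)-\tfrac14\|(I-\Pi')h\|_{Q^{-1}}^2+\tfrac14\nu .$$
The last term of (12) is at most $\frac18(\|h\|_{Q^{-1}}^2+\nu)$, and $1-\alpha^2\ge\frac34$. Combining these bounds,
$$
\mathbb EV^+\le(1-\alpha)V+\mathbb E\big[-\tfrac18Z+\tfrac12\|r\|_{Q^{-1}}^2+\tfrac38\nu\big]. \tag{13}
$$

By (1), the batch size and Lemma 4,
$$\nu\le\frac{\theta}{La'}\|\nabla f(x)\|_*^2\le2\theta(\bar G+Z).$$
Let $\hat x'$ be the inner minimizer. Applying Lemma 4 to the inner and outer subproblems gives
$$L(a+a')\|y-\hat x'\|_D\le2La'\|y-x\|_D+\|r\|_*,\qquad\|\nabla f(\hat x')\|_*\le\sqrt G+\|h\|_*+\|r\|_* .$$
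Substitute these into (5) and divide by $La'$:
$$\mathbb E\|r\|_{Q^{-1}}^2\le\theta\big(8\,\mathbb EZ+3\bar G+5\,\mathbb E\|r\|_{Q^{-1}}^2\big).$$
All terms are finite by (5) and Lemma 4. Therefore $\mathbb E\|r\|_{Q^{-1}}^2\le\theta(9\,\mathbb EZ+4\bar G)$. In (13), the coefficient of $\mathbb EZ$ is now at most $-\frac18+6\theta<0$, and that of $\bar G$ is at most $3\theta$. ∎

**Proof of Proposition 6.** We use induction on $m$. For each $m$ we first obtain (4) and then deduce (5).

*Criterion (4).* Set $s=\min\{t,\sqrt\kappa\}$, $b=t/s$ and $a'=s^2ba$. Starting from $w=v=x_0$, run $\lceil2s\ln(2/\theta)\rceil$ steps of (3) with tolerance $\theta/100$. These parameters satisfy the hypotheses of Lemma 5.

If $t\le\sqrt\kappa$, then $a'=t^2a\ge\chi$. So $U_{a'}=\{0\}$ and the inner subproblem needs no calls. This covers $m=1$. Otherwise, $1\le b\le\kappa^{(m-1)/2}$ and
$$a'\ge\frac{\kappa b\chi}{t^2\Psi(b)}=\frac\chi{b\Psi(b)} .$$
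The induction hypothesis then solves the inner subproblem in $p_{m-1}(100/\theta)\rho b$ calls.

Since $sb=t$, the total cost has the required form. Initially $V\le2[\varphi(x_0)-\varphi(\hat x)]$, so Lemma 5 bounds the final expected potential by
$$\theta[\varphi(x_0)-\varphi(\hat x)]+\frac{6s\theta}{100}\cdot\frac G{La'} .$$
As $a'\ge sa$, the last iterate $w$ satisfies (4).

*Criterion (5).* Put $\Lambda=2^{m+1}$, $n=\lceil\log_2t\rceil$ and $\theta_0=\theta/(288\Lambda^2)$. For $0\le i\le n$, let
$$a_i=\Lambda^ia,\qquad t_i=\max\{1,2^{-i}t\}.$$
By (2), $a_i\ge\chi/(t_i\Psi(t_i))$. Thus (4) is available at level $a_i$ with budget $t_i$, and $a_n\ge\chi$. Write
$$\bar R^2=\|x_0-\hat x\|_D^2+G/(La)^2 .$$

First we decrease the regularization. For $i=n,\dots,0$, apply (4) with tolerance $\theta_0$ to
$$\psi_i=\varphi+\tfrac{L(a_i-a)}2\|\cdot-x_0\|_D^2 .$$
The first stage starts at $x_0$, and each later stage starts at the previous output.

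The minimizer of $\psi_i$ is no farther from $x_0$ in $\|\cdot\|_D$ than $\hat x$ is. By its optimality condition and Lemma 4, the value of $G$ for $\psi_i$ is at most $2(La_i\bar R)^2$.

Let $e_i$ be the expected final gap of stage $i$. The initial gap of stage $n$ is at most $La_n\bar R^2$, because $\varphi$ is $2La_n$-smooth in $\|\cdot\|_D$. For $i<n$, we have $\varphi\le\psi_i\le\psi_{i+1}$ and $\min\psi_{i+1}\le\varphi(\hat x)+\frac12La_{i+1}\bar R^2$. The expected initial gap of stage $i$ is therefore at most $e_{i+1}+\frac12La_{i+1}\bar R^2$. Downward induction gives
$$e_i\le\theta_0\big(\tfrac32\Lambda+2\big)La_i\bar R^2\le2\Lambda\theta_0La_i\bar R^2\le La_i\bar R^2 .$$
Call the final output $u_0$.

Next we increase the regularization. Let $\varphi_0=\varphi$. For $i=1,\dots,n$, define
$$\varphi_i=\varphi_{i-1}+\tfrac{L(a_i-a_{i-1})}2\|\cdot-u_{i-1}\|_D^2 ,$$
and obtain $u_i$ from $u_{i-1}$ by (4) with tolerance $\theta_0/i^4$. The routine returns $u_n$.

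Let $\hat x_i$ minimize $\varphi_i$, and set $\hat x_{n+1}=u_n$. Put $\delta_i=\varphi_i(u_i)-\varphi_i(\hat x_i)$ and $\zeta_i=\sqrt{La_i\delta_i}$. We claim that
$$
\|\nabla\varphi_i(\hat x_{i+1})\|_*\le\sqrt{2\Lambda}\,\zeta_i\qquad(0\le i\le n). \tag{14}
$$
For $i<n$, the initial gap of stage $i+1$ is at most $\delta_i$. Strong convexity gives $\frac12La_{i+1}\|\hat x_{i+1}-u_i\|_D^2\le\delta_i$, and optimality of $\hat x_{i+1}$ gives (14). For $i=n$, use that $\varphi_n$ is $2La_n$-smooth in $\|\cdot\|_D$.

By Lemma 4, the right side of (14) bounds both $\|\nabla f(\hat x_{i+1})-\nabla f(\hat x_i)\|_*$ and $La\|\hat x_{i+1}-\hat x_i\|_D$. Summing these increments,
$$\|\nabla f(\hat x_i)\|_*\le\sqrt G+\sqrt{2\Lambda}\sum_{l<i}\zeta_l,\qquad\|\nabla\varphi(u_n)\|_*\le2\sqrt{2\Lambda}\sum_{l\le n}\zeta_l .$$
Let $E=\sum_{i=0}^n(\mathbb E\zeta_i^2)^{1/2}$, which is finite by induction over the stages. Criterion (4) and Minkowski's inequality give
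$$(\mathbb E\zeta_i^2)^{1/2}\le\frac{\sqrt{\theta_0}}{i^2}\big(\sqrt G+3\sqrt\Lambda\,E\big)\qquad(i\ge1).$$
Also $(\mathbb E\zeta_0^2)^{1/2}\le\sqrt{2\Lambda\theta_0}\,La\bar R$ and $\sqrt G\le La\bar R$. Summing,
$$E\le3\sqrt{\Lambda\theta_0}\,La\bar R+6\sqrt{\Lambda\theta_0}\,E .$$
Since $6\sqrt{\Lambda\theta_0}\le\frac12$, we get $E\le6\sqrt{\Lambda\theta_0}\,La\bar R$. Therefore
$$\mathbb E\|\nabla\varphi(u_n)\|_*^2\le8\Lambda E^2\le\theta(La\bar R)^2 ,$$
which is (5).

In either pass, stage $i$ costs at most $2^{1-i}\rho t$ times a polynomial in $(i+1)^4/\theta$ that depends only on $m$. The sum over $i$ is at most $\rho t$ times a polynomial in $1/\theta$. ∎

## Appendix C. Theorem 7 and Comparison to Existing Rates: Proofs

**Proof of Theorem 7.** *Upper bound.* For $1\le t\le t_*$, put $K=\sqrt{\chi/(t^2\Psi(t))}\ge1$. Apply (3) to $f$, using the current matrix $D$ and
$$s=K\sqrt\kappa,\qquad b=t,\qquad a'=K^2t=\frac\chi{t\Psi(t)},\qquad\theta=\frac1{100}.$$
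Here $s^2S=K^2LI\succeq(La'/b)D$, so Lemma 5 applies with $G=0$. Its potential is the same for every $D$. Hence $\lceil2K\sqrt\kappa\ln(2/\epsilon)\rceil$ steps suffice, provided the matrix is constant during each step. By Proposition 6, a step takes at most $C'\rho t$ calls, where $C'>1$ depends only on $m$.

If $t_*\ge C'$, take $t=t_*/C'$. A step then takes at most $\rho t_*\le\tau$ calls. Pad the steps to equal length, fit as many as possible into each refresh period, and discard the remaining calls. This at most doubles the bound on the cost. By (2), $Kt=\sqrt{\chi/\Psi(t)}\le(C')^{m/2}P$, which gives the result.

If $t_*<C'$, then $\sqrt\chi\le(C')^{m/2}P$, and Lemma 3 suffices.

*Lower bound.* We apply Proposition 2 in three cases.

1. Suppose $P\ge\sqrt{C_0}\,t_*$. Then $t_*<t_\chi$, so $\rho t_*=\max\{\rho,\tau\}$. Take $t=t_*$, $K=\lfloor P/(\sqrt{C_0}\,t_*)\rfloor$ and $\ell=\tau\lfloor\rho t_*/\tau\rfloor$. The schedule is admissible because $\tau$ divides $\ell$, and $K\ell\ge\rho P/(4\sqrt{C_0})$.
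2. Suppose $P<\sqrt{C_0}\,t_*$ and $t_*\ge\sqrt{C_0}$. Take $t=t_*/\sqrt{C_0}$, $K=1$ and $\ell=\lfloor\rho t\rfloor$. Then $C_0t^2\Psi(t)\le\chi$, the schedule is constant, and $\ell\ge\rho P/(2C_0)$.
3. Otherwise $P<C_0$, and the bound for $D_k\equiv I$ suffices.

Since $n_0\ge\sqrt\kappa\ln(1/\epsilon)/56$, each case gives the claimed bound. ∎

**Proof of Example 9.** Independence of the signs gives $\mathbb E\|g\|_{D^{-1}}^2=(1+2\sigma^2)\|\nabla f\|_{D^{-1}}^2$, so (1) holds.

Let $E$ have condition number $\lambda$. The Hessian of $f$ equals $LI$ on one open quadrant and $\mu I$ on another, so $L_E/\mu_E=\lambda\kappa$. At the point where $\nabla f=e_2$,
$$\rho_E\ge1+\sigma^2+\sigma^2\chi\,\frac{\|e_1\|_{E^{-1}}^2}{\|e_2\|_{E^{-1}}^2}\ge\sigma^2(1+\chi/\lambda).$$
Thus
$$\rho_E\sqrt{L_E/\mu_E}\ge\sigma^2\sqrt\kappa\,\big(\sqrt\lambda+\chi/\sqrt\lambda\big)\ge(\rho-1)\sqrt{\chi\kappa}.$$
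∎
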